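# Ockham's Razor and the Topology of Statistical Progress

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak topology is known to determine which statistical questions can be answered in the limit. We show that it also determines how directly they can be answered. First, we prove an Ockham efficiency theorem for random samples. A consistent method minimizes all worst-case costs of changing its mind, simultaneously, iff it announces only simplest answers compatible with some confidence sequence. The error levels on the two sides agree exactly for stratified problems, and up to a constant factor for arbitrary problems with finitely many answers. Second, for every consistently estimable quantity and every bounded, uniformly continuous loss, we give an exact topological formula for the amount by which more data must sometimes increase the risk. It follows that drops in the chance of the true answer can be made arbitrarily small iff every answer is locally closed. We also determine when such drops can be eliminated entirely. In nonparametric regression, the unavoidable increase in risk is zero iff the loss is a Bregman divergence.

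## 1 Solvability from Statistical Information

We begin by recalling the framework of Genin and Kelly [9]. The sample space $\Omega$ is metrizable and has a countable basis. The *worlds* form a set $W$ of Borel probability measures on $\Omega$. An event $E\subseteq\Omega^n$ is *almost surely clopen* iff its boundary is $\mu^n$-null for every $\mu\in W$. Throughout, we assume that the basis sets are almost surely clopen. That covers discrete data and all models with densities on $\mathbb R^m$.

Topological terms applied to $W$ refer to the weak topology. Let $G_1,G_2,\ldots$ list the algebra generated by the basis, and identify $\mu$ with the point $(\mu(G_i))_i$ of $[0,1]^{\mathbb N}$. By [9, Lemma 2.1], the weak topology on $W$ is induced by the metric
$$d(x,y)=\sup_i |x_i-y_i|/i .$$
The *frontier* of $A$ is $\mathsf{fr}(A)=\mathsf{cl}(A)\setminus A$. The set $A$ is *locally closed* iff its frontier is closed, that is, iff $A\cap\mathsf{cl}(\mathsf{fr}(A))=\varnothing$.

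An *estimand* is a map $\theta$ from $W$ to a separable metric space $(\Theta,e)$. A *problem* is a countable partition $\mathcal Q$ of $W$ into nonempty *answers*. We treat a problem as the estimand that sends $\mu$ to its true answer $\mathcal Q_\mu$, with the discrete metric.

A *method* is a sequence of measurable maps $\lambda_n:\Omega^n\times[0,1]\to\Theta\cup\{?\}$. The isolated point $?$ stands for suspension of judgment. The last argument is a uniform random seed, which a *deterministic* method ignores. We write $P_\mu$ and $E_\mu$ for chance and expectation when the data are i.i.d. from $\mu$.

A method is *feasible* iff, for every $n$, every seed and every $\mu\in W$, the map $\lambda_n$ is continuous at $\mu^n$-almost every sample. For deterministic methods addressed to a problem, this is the feasibility of [9]. A *solution* is a feasible method such that $\lambda_n\to\theta(\mu)$ in probability in every world $\mu$. It is an *almost sure solution* iff the convergence is almost sure.

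Genin and Kelly prove that a problem has a solution iff every answer is a countable union of closed sets [9, Theorem 4.3]. So each of the following problems is solvable.

**Example 1.1.** Let $W$ be the union of closed models $M_0\subset M_1\subset\cdots$, with $M_i\setminus M_{i-1}$ dense in $M_i$. Ask for the least $i$ such that $\mu\in M_i$. Finding the degree of a polynomial regression is the usual illustration.

**Example 1.2.** A coin has bias $p\in(0,1)$. Ask whether $p$ lies in $B=[1/3,2/3)$ or in its complement $A$.

**Example 1.3.** Two independent coins have biases in $(0,1)$. One may ask which of them are fair, or merely whether exactly one is fair.

Solvability places no constraint on what a method does at any given sample size. It does not explain why one should try $M_0$ before $M_{17}$, and it allows a method to find the truth and then lose it. Genin and Kelly close their paper by singling out the justification of Ockham's razor as a result to be carried over to statistics. That requires a theory of the route that a method takes to the truth, which we now develop.

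## 2 Simplicity in the Weak Topology

### 2.1 Forcible Words

Fix a problem $\mathcal Q$. A *word* is a finite sequence of answers, and a *subword* is obtained by deleting letters. Define closed sets $F(w)$ by
$$F(\text{empty word})=W,\qquad F(Aw)=\mathsf{cl}\bigl(A\cap F(w)\bigr).$$
Let $\Phi(\mu)=\{w:\mu\in F(w)\}$, and let $\Phi(H)=\bigcup_{\mu\in H}\Phi(\mu)$ for $H\subseteq W$. Call the words in $\Phi(W)$ *forcible*. The definition is purely topological. Lemma A.6 justifies the name: every solution can be made to announce the letters of a forcible word in order, with chance arbitrarily close to one.

Following an idea of Kelly [13], we regard a world as simpler when more can be forced from it. Say that answer $A$ is *simplest in* the open set $C$ iff
$$\Phi(A\cap C)=\Phi(C).$$

Write $A\preceq B$ iff $A\subseteq\mathsf{cl}(B)$. Call $\mathcal Q$ *stratified* iff, for every answer $A$, the set $\mathsf{cl}(A)$ is a union of answers and $\bigcup\{B:A\preceq B\}$ is open. For a stratified problem, induction shows that $F(B_1\cdots B_k)$ is $\mathsf{cl}(B_1)$ if $B_1\preceq\cdots\preceq B_k$, and is empty otherwise. Hence
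$$\Phi(\mu)=\{B_1\cdots B_k:\ k\ge0,\ \mathcal Q_\mu\preceq B_1\preceq\cdots\preceq B_k\}.\tag{1}$$

Example 1.1 is stratified, and the simplest answer in a nonempty $C$ is given by the smallest model that meets $C$. Example 1.2 is not stratified. There, $B$ is simplest in every open set that contains $1/3$ but not $2/3$, and $A$ is simplest in every open set that contains $2/3$ but not $1/3$. If both points remain possible, neither answer is simplest.

### 2.2 Ockham Methods

Say that $\lambda$ is *$\alpha$-Ockham* iff there are open sets $C_1\supseteq C_2\supseteq\cdots$, with $C_n$ depending on the seed and the first $n$ observations, and with each event $\{\mu\in C_n\}$ measurable, such that

- **O1.** $P_\mu[\mu\in C_n\text{ for all }n]\ge1-\alpha$ for every $\mu\in W$;
- **O2.** each $\lambda_n$ is either $?$ or an answer that is simplest in $C_n$.

Condition O1 says that the $C_n$ form a confidence sequence [4]. Condition O2 is the razor.

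## 3 Efficiency and Progress

The *record* $w_n$ of a method is the word $\lambda_1\cdots\lambda_n$ with all occurrences of $?$ deleted. A *cost* is an arbitrary function $c$ from words to $[0,1]$. It might penalize changes of mind, returns to an abandoned answer, or particular mistakes. The cost $c(\lambda)$ of a run is the supremum of $c(w)$ over all subwords $w$ of its records. Say that a solution $\lambda$ is *$\alpha$-efficient* iff
$$\sup_{\mu\in A}E_\mu\,c(\lambda)\ \le\ \sup_{\mu\in A}E_\mu\,c(\lambda')+\alpha$$
for every cost $c$, every answer $A$, and every solution $\lambda'$. This definition mentions neither topology nor simplicity. The rival $\lambda'$ may be tailored to $c$ and $A$.

A method *retracts* at $n$ iff $\lambda_n$ is an answer and $\lambda_{n+1}\ne\lambda_n$. Its *retractions in chance* in $\mu$ are
$$\sum_n\sum_{A\in\mathcal Q}\bigl(P_\mu[\lambda_n=A]-P_\mu[\lambda_{n+1}=A]\bigr)^+ .$$
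That sum is at most the expected number of retractions.

Now let $\theta$ be an arbitrary estimand. A *$k$-step cost* is a bounded real function $c(a_1,\ldots,a_k;\mu)$ that is uniformly continuous on $\Theta^k$, with a modulus that does not depend on $\mu$. No regularity in $\mu$ is assumed. A *loss* $L(\mu,a)$ is a one-step cost with values in $[0,1]$, extended by $L(\mu,?)=1$. The *risk* of $\lambda$ is $R_n(\mu)=E_\mu L(\mu,\lambda_n)$, and its *regress* is
$$\mathsf{reg}(\lambda)=\sup_{\mu\in W}\ \sup_{n\le m}\ \bigl(R_m(\mu)-R_n(\mu)\bigr).$$
Thus $\mathsf{reg}(\lambda)=0$ iff the risk is nonincreasing in every world. For problems we use the zero-one loss. Then the regress measures drops in the chance of announcing the true answer. Following Genin [7], we call $\lambda$ *$\alpha$-progressive* iff $\mathsf{reg}(\lambda)\le\alpha$.

## 4 Results

The first theorem states that the razor is sufficient and necessary for efficiency.

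**Theorem 4.1.** *Let $\mathcal Q$ be a solvable problem that is finite or stratified. There is a constant $N$, depending only on $\mathcal Q$ and equal to $1$ if $\mathcal Q$ is stratified, such that for every $\alpha>0$:*

1. *some deterministic almost sure solution is $\alpha$-Ockham;*
2. *every $\alpha$-Ockham solution is $\alpha$-efficient;*
3. *every $\alpha$-efficient solution is $N\alpha$-Ockham.*

In the finite case nothing is assumed about the shapes of the answers beyond solvability. In neither case is there a prior, or an assumption that the truth is simple.

**Corollary 4.1.** *For $\mathcal Q$ as above, let $K_A$ be the supremum of the number of changes of letter in a forcible word that ends in $A$. For every solution, the supremum over $\mu\in A$ of its retractions in chance is at least $K_A$. For every $\epsilon>0$, a single solution retracts at most $K_{\mathcal Q_\mu}+\epsilon$ times in expectation in every world $\mu$.*

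If one cost is considered at a time, the restriction to finite or stratified problems can be dropped. Let $\limsup_{\nu\to\mu}f(\nu)$ denote the infimum, over neighborhoods $V$ of $\mu$, of $\sup_V f$. The point $\mu$ itself is included. The *value* of a $k$-step cost is
$$v(c)=\sup_{\nu_1}\ \limsup_{\nu_2\to\nu_1}\cdots\limsup_{\nu_k\to\nu_{k-1}}\ \limsup_{\mu\to\nu_k}\ c\bigl(\theta(\nu_1),\ldots,\theta(\nu_k);\mu\bigr).$$

**Theorem 4.2.** *Let $\theta$ be a solvable estimand, $c$ a $k$-step cost, and $\epsilon>0$.*

1. *For every solution there are a world $\mu$ and sample sizes $n_1<\cdots<n_k$ such that, with chance at least $1-\epsilon$, no $\lambda_{n_i}$ is $?$ and $c(\lambda_{n_1},\ldots,\lambda_{n_k};\mu)\ge v(c)-\epsilon$.*
2. *There is a deterministic almost sure solution for which the following holds with chance at least $1-\epsilon$ in every world $\mu$. It never suspends judgment after its first estimate, and from that estimate on, $c(\lambda_{n_1},\ldots,\lambda_{n_k};\mu)\le v(c)+\epsilon$ for all $n_1<\cdots<n_k$.*

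The case $k=2$ measures how much more data must hurt. Define
$$\rho=\sup_{\nu}\ \limsup_{\nu'\to\nu}\ \limsup_{\mu\to\nu'}\ \bigl[L(\mu,\theta(\nu'))-L(\mu,\theta(\nu))\bigr].$$
Taking $\nu'=\nu$ shows that $\rho\ge0$.

**Theorem 4.3.** *For every solvable estimand and every loss,*
$$\inf\{\mathsf{reg}(\lambda):\lambda\text{ is a solution}\}=\rho .$$
*If, moreover, $\sup_{\mu\in W,\,a\in\Theta}L(\mu,a)<1$, then some solution has nonincreasing risk in every world iff $\rho=0$.*

For instance, in Example 1.3 let $\theta$ be $0$, $1$ or $t\in[0,1]$, according as two, one or none of the coins are fair. Under absolute error, $\rho=\max\{0,1-2t\}$. For problems, by contrast, there are no intermediate values.

**Theorem 4.4.** *For every problem $\mathcal Q$, the following are equivalent:*

1. *$\mathcal Q$ has an $\alpha$-progressive solution for some $\alpha<1$;*
2. *$\mathcal Q$ has a deterministic, $\alpha$-progressive, almost sure solution for every $\alpha>0$;*
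3. *every answer is locally closed.*

**Theorem 4.5.** *For every problem $\mathcal Q$, the following are equivalent:*

1. *$\mathcal Q$ has a $0$-progressive solution;*
2. *for every answer $A$ and every $\mu\in A$, there are $n$ and an almost surely clopen $E\subseteq\Omega^n$ such that $\mu^n(E)>0$ and $\nu^n(E)=0$ for all $\nu\in\mathsf{fr}(A)$.*

*If the worlds are mutually absolutely continuous, these conditions hold iff every answer is closed.*

So Examples 1.1 and 1.2 have $\alpha$-progressive solutions for all $\alpha>0$. The same holds for the question which coins are fair, although it has no $0$-progressive solution. Every solution to the coarser question, whether exactly one coin is fair, has worlds in which its chance of being right falls from nearly one to nearly zero.

Our last theorem applies the formula to a nonparametric model. Let $X$ be uniform on $[0,1]$, and let $Y\in\{0,1\}$ have an arbitrary measurable regression function $f(x)=P[Y=1\mid X=x]$. The estimand is $f$, with the $L^1$ metric. Partitioning estimates solve it [11, Chapter 4]. Let $\ell:[0,1]^2\to[0,1]$ be continuous and vanish exactly on the diagonal, and let $L(f,a)=\int\ell(f(x),a(x))\,dx$.

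**Theorem 4.6.** *In this model, $\rho=0$ iff $\ell$ is a Bregman divergence, that is,*
$$\ell(y,a)=\varphi(y)-\varphi(a)-\varphi'(a)(y-a)$$
*for some convex, continuously differentiable $\varphi$. For every other $\ell$, every method whose risk tends to zero for all $f$, feasible or not, has regress at least $\rho>0$.*

## 5 Related Work

Topological criteria for the existence of consistent tests appear in Dembo and Peres [5], in Genin and Kelly [9], and, for finite-precision tests, in Boeken, Skapinakis, Genin and Mooij [2]. Ramdas [20] characterizes the existence of power-one sequential tests. Those results concern whether the truth can be reached.

Ockham efficiency theorems for propositional information are due to Kelly [13], and were developed topologically by Genin and Kelly [8]. Luo and Schulte [17] characterize learners that minimize mind changes. Kelly and Mayo-Wilson allow randomized methods, though still with propositional information [14]. They also show that consistent causal discovery can be forced to flip in chance [15], and our lower bounds use that forcing argument. Well-quasi-orders have been used before to classify finite partitions topologically [22].

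The closest work is Genin's thesis [7]; see also [10]. It introduces progressive methods, observes that exact progress is often impossible, and shows that $\alpha$-progressive methods obey a probabilistic razor. It constructs $\alpha$-progressive solutions when the answers can be enumerated in agreement with a simplicity order. Theorems 4.4 and 4.5 give necessary and sufficient conditions. They cover cases such as Example 1.2, in which each answer meets the frontier of the other. We know of no earlier equivalence between a razor and efficiency for random samples, and of no earlier formula for the least regress.

Devroye, Györfi and Lugosi [6] conjectured that no universally consistent classifier has monotone risk. Pestov [19] refuted the conjecture, and Bousquet et al. [3] showed how to make every classifier monotone. Mhammedi [18] obtains monotonicity with high probability. In that literature the loss of a hypothesis can be measured on held-out data. Theorem 4.3 does not assume this. Our exactly monotone methods borrow from [3] the device of degrading early outputs on purpose, to pay for later sampling errors.

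Lemma A.3 is a statistical form of the characterization of Baire class one functions by Lee, Tang and Zhao [16]. The last step in the proof of Theorem 4.6 is a version of Savage's characterization of scoring rules for the mean [21].

## 6 Conclusion

The weak topology determines which changes of mind can be forced on a consistent method, and how far its risk can be forced to rise. For finite and stratified problems, the methods that avoid all other changes of mind are the ones that follow Ockham's razor. For mutually absolutely continuous worlds there is also a three-level classification. Answers that are countable unions of closed sets permit convergence, locally closed answers permit nearly monotone convergence, and closed answers permit monotone convergence.

These results have limits. Our methods may suspend judgment, and the exactly monotone ones are randomized. Our costs do not charge for delay, and we make no claim about rates of convergence or computability.

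## A Proofs and Lemmas

### A.1 Chances in Nearby Worlds

**Lemma A.1.** *If $\lambda$ is feasible and $O\subseteq(\Theta\cup\{?\})^n$ is open, then $\mu\mapsto P_\mu[(\lambda_1,\ldots,\lambda_n)\in O]$ is lower semicontinuous. If $\Theta$ is discrete, it is continuous. Feasibility is not needed if the worlds have uniformly bounded densities with respect to a finite measure $\pi$.*

*Proof.* If $\mu_i\to\mu$, then $\mu_i^n\to\mu^n$ weakly [1, Theorem 2.8]. For each seed, the laws of $(\lambda_1,\ldots,\lambda_n)$ then converge weakly, by the mapping theorem for almost everywhere continuous maps [1, Theorem 2.7]. Apply the portmanteau inequality to $O$, and integrate over the seed with Fatou's lemma. In the discrete case the complement of $O$ is open as well.

For the last claim, approximate a bounded measurable $g$ in $L^1(\pi^n)$ by bounded continuous functions. This exhibits $\mu\mapsto\int g\,d\mu^n$ as a uniform limit of continuous functions. ∎

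**Lemma A.2.** *Let $\lambda$ be a solution, $V$ an open neighborhood of $\nu$, $n_0\in\mathbb N$, and $\delta,\epsilon>0$. There are $n>n_0$ and an open $V'$ with $\nu\in V'\subseteq V$ such that $P_\mu[e(\lambda_n,\theta(\nu))<\delta]>1-\epsilon$ for all $\mu\in V'$.*

Here and below, such an event includes the condition $\lambda_n\neq{?}$.

*Proof.* By consistency, the inequality holds at $\mu=\nu$ for some $n>n_0$. Apply Lemma A.1. ∎

**Lemma A.3.** *If $\theta$ is solvable, there are functions $\delta_k:W\to(0,\infty)$ such that $d(\mu,\nu)<\min\{\delta_k(\mu),\delta_k(\nu)\}$ implies $e(\theta(\mu),\theta(\nu))<1/k$.*

*Proof.* Fix a solution and $k$. Let $O_\mu$ be the open ball of radius $1/(2k)$ around $\theta(\mu)$. Choose $n(\mu)$ so that $P_\mu[\lambda_n\in O_\mu]>1/2$ for all $n\ge n(\mu)$. By Lemma A.1, choose $\delta_k(\mu)$ so that $P_\nu[\lambda_{n(\mu)}\in O_\mu]>1/2$ whenever $d(\mu,\nu)<\delta_k(\mu)$.

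Let $\mu,\nu$ be as in the statement, and assume by symmetry that $n(\mu)\ge n(\nu)$. In world $\nu$, the output $\lambda_{n(\mu)}$ lies in each of $O_\mu$ and $O_\nu$ with chance above $1/2$. So the two balls meet. ∎

### A.2 The Tracking Method

Let $\theta$ be solvable and let $\alpha>0$.

**Rounds.** Split the data into consecutive blocks, the $j$th of size $\lceil 16^j/\alpha\rceil$. *Round* $j\ge1$ takes place when block $j$ is complete. Define $x_j\in[0,1]^{\mathbb N}$ by letting its $i$th coordinate be the relative frequency of $G_i$ in block $j$ if $i\le2^j$, and $0$ otherwise. Call round $j$ *accurate* in $\mu$ iff $d(x_j,\mu)\le2^{-j}$. By Chebyshev's inequality and a union bound,
$$P_\mu[\text{round }j\text{ is inaccurate}]\le\alpha2^{-j}.\tag{2}$$
So all rounds are accurate with chance at least $1-\alpha$, and almost surely all but finitely many are.

**Trails.** A *trail* is a finite sequence $h=\nu_1\cdots\nu_l$ of worlds. Write $h|i$ for its first $i$ entries. A *scale* assigns a number $r(h)>0$ to each nonempty trail. Given a scale, first decrease it so that
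$$r(\nu_1\cdots\nu_l)\le\min\{1/l,\ \delta_1(\nu_l),\ldots,\delta_l(\nu_l)\}$$
and so that $r$ does not increase when a trail is extended. Since $W$ is second countable, for each trail $h$ we can fix a countable list $\Lambda(h)$ of worlds such that the open balls with center $\nu\in\Lambda(h)$ and radius $r(h\nu)$ cover $W$.

Say that round $j$ *supports* $h=\nu_1\cdots\nu_l$ iff
$$d(x_j,\nu_i)+3\cdot2^{-j}<r(h|i)\qquad\text{for all }i\le l .$$

**The method.** The *tracker* for $(r,\alpha)$ holds a trail, initially empty. At round $j$ it takes two steps.

1. If the round does not support the trail, it erases the trail.
2. Let $h$ be the trail now held. It appends the first $\nu\in\Lambda(h)$ such that the round supports $h\nu$, if there is one.

Until the next round it announces $\theta$ of the last entry of its trail, or $?$ if the trail is empty.

**Lemma A.4.** *Let $\mu$ be the true world.*

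1. *If round $j$ is accurate and ends with trail $h=\nu_1\cdots\nu_l$, then $d(\mu,\nu_i)<r(h|i)$ and $d(\nu_i,\nu_{i'})<2r(h|i)$ for all $i\le i'\le l$.*
2. *If rounds $j-1$ and $j$ are accurate, there is no erasure at round $j$.*
3. *The tracker is a deterministic almost sure solution.*

*Proof.* (1) Round $j$ supports $h$. Use the triangle inequality and $r(h|i')\le r(h|i)$.

(2) We have $d(x_{j-1},x_j)\le3\cdot2^{-j}$. Hence, for every $\nu$,
$$d(x_j,\nu)+3\cdot2^{-j}\le d(x_{j-1},\nu)+3\cdot2^{-(j-1)}.$$
So round $j$ supports every trail that round $j-1$ supports.

(3) Each output is determined by finitely many almost surely clopen events, so the tracker is feasible. Suppose that all late rounds are accurate. By (2), erasures cease. Given the current trail $h$, some $\nu\in\Lambda(h)$ has $d(\mu,\nu)<r(h\nu)$. All sufficiently late rounds support $h\nu$, so $h$ is eventually extended. Thus the length $l$ of the trail tends to infinity. Once $l\ge\max\{k,1/\delta_k(\mu)\}$, part (1) gives $d(\mu,\nu_l)<\min\{\delta_k(\mu),\delta_k(\nu_l)\}$. By Lemma A.3, $e(\theta(\nu_l),\theta(\mu))<1/k$. ∎

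### A.3 Simplicity and Efficiency

In this subsection, $\mathcal Q$ is solvable, and is finite or stratified. We use Higman's lemma [12]: every set of words over a finite alphabet has only finitely many minimal elements in the subword order.

**Lemma A.5.**

1. *Each $\Phi(\mu)$ is closed under taking subwords.*
2. *If $\nu_i\in A_i$ and $\Phi(\nu_1)\supseteq\cdots\supseteq\Phi(\nu_k)\ni u$, then $A_1\cdots A_ku\in\Phi(\nu_1)$.*
3. *Every world $\nu$ has an open neighborhood $U(\nu)$ such that $\Phi(\mu)\subseteq\Phi(\nu)$ for all $\mu\in U(\nu)$.*

*Proof.* (1) Since $F(w)$ is closed, $F(Aw)\subseteq F(w)$. Also, $F(w)\subseteq F(w')$ implies $F(Aw)\subseteq F(Aw')$. So deleting a letter can only enlarge $F$.

(2) If $\nu\in A$ and $u\in\Phi(\nu)$, then $\nu\in A\cap F(u)\subseteq F(Au)$. Apply this for $i=k,k-1,\ldots,1$.

(3) In the stratified case, take $U(\nu)=\bigcup\{B:\mathcal Q_\nu\preceq B\}$ and use equation (1). In the finite case, let $z_1,\ldots,z_p$ be the minimal words outside $\Phi(\nu)$, and let $U(\nu)=W\setminus\bigcup_iF(z_i)$. This is an open neighborhood of $\nu$. Every $w\notin\Phi(\nu)$ has some $z_i$ as a subword, so $F(w)\subseteq F(z_i)$ misses $U(\nu)$. ∎

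**Lemma A.6.** *Let $\lambda$ be a solution, $A_1\cdots A_k\in\Phi(\mu)$, $V$ an open neighborhood of $\mu$, $n_0\in\mathbb N$, and $\epsilon>0$. There are $\nu\in V$ and $n_0<n_1<\cdots<n_k$ such that $P_\nu[\lambda_{n_i}=A_i\text{ for }i=1,\ldots,k]>1-\epsilon$. If $k\ge1$, one can take $\nu\in A_k$.*

*Proof.* The case $k=0$ is trivial. Let $V_0=V$. Suppose that the open set $V_{i-1}$ meets $F(A_i\cdots A_k)$. Then it contains some $\nu_i\in A_i\cap F(A_{i+1}\cdots A_k)$. By Lemma A.2, there are $n_i>n_{i-1}$ and an open $V_i$ with $\nu_i\in V_i\subseteq V_{i-1}$, throughout which $\lambda_{n_i}=A_i$ has chance above $1-\epsilon/k$. Since $V_i$ meets $F(A_{i+1}\cdots A_k)$, the construction continues. Take $\nu=\nu_k$. ∎

For a word $w$, define
$$C(w)=\{\mu:\ wu\text{ is forcible for every }u\in\Phi(\mu)\}.$$

**Lemma A.7.** *Each $C(w)$ is open, $C(wA)\subseteq C(w)$, and $A$ is simplest in $C(wA)$. Consequently, a method is $\alpha$-Ockham if $P_\mu[\mu\notin C(w_n)]\le\alpha$ for all $\mu$ and $n$.*

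*Proof.* If $\nu\in C(w)$, then $U(\nu)\subseteq C(w)$. So $C(w)$ is open. The inclusion follows from Lemma A.5(1).

Write $wA=A_1\cdots A_k$, and let $u\in\Phi(C(wA))$. Then $A_1\cdots A_ku$ is forcible, so there is $\nu_1\in A_1\cap F(A_2\cdots A_ku)$. By the definition of $F$, we can successively choose
$$\nu_{i+1}\in U(\nu_i)\cap A_{i+1}\cap F(A_{i+2}\cdots A_ku).$$
Then $\Phi(\nu_1)\supseteq\cdots\supseteq\Phi(\nu_k)\ni u$. By Lemma A.5(2), $wAu'$ is forcible for every $u'\in\Phi(\nu_k)$. So $\nu_k\in A\cap C(wA)$, and $u\in\Phi(A\cap C(wA))$. Hence $A$ is simplest in $C(wA)$.

For the last claim take $C_n=C(w_n)$. We have just verified O2. The events $\{\mu\notin C_n\}$ increase with $n$, which gives O1. ∎

*Proof of Theorem 4.1.* **Part 1.** Choose a scale such that the open ball of radius $2r(\nu_1\cdots\nu_l)$ around $\nu_l$ lies in $U(\nu_l)$. Run the tracker for $(r,\alpha)$. If all rounds are accurate, the trail only grows, and Lemma A.4(1) gives
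$$\Phi(\nu_1)\supseteq\Phi(\nu_2)\supseteq\cdots\supseteq\Phi(\mu).\tag{3}$$
The record lists the answers true in the $\nu_i$, in order and with repetitions. So Lemma A.5(2) gives $\mu\in C(w_n)$ for every $n$. By Lemma A.7, the tracker is $\alpha$-Ockham.

**Part 2.** Let $\lambda$ be an $\alpha$-Ockham solution. We first show that
$$P_\mu[w_n\mathcal Q_\mu\text{ is forcible for all }n]\ge1-\alpha\qquad\text{for all }\mu.\tag{4}$$
Suppose that $\mu\in C_n$ for all $n$, and that $A_1,\ldots,A_k$ are announced at $n_1<\cdots<n_k$. The one-letter word $\mathcal Q_\mu$ lies in $\Phi(C_{n_k})$. If $u\in\Phi(C_{n_i})$, then O2 gives $\nu\in A_i\cap C_{n_i}$ with $u\in\Phi(\nu)$. Hence $A_iu\in\Phi(\nu)\subseteq\Phi(C_{n_i})$. Since the $C_n$ are nested, backward induction shows that $A_1\cdots A_k\mathcal Q_\mu$ is forcible. So (4) follows from O1.

Now fix a cost $c$ and an answer $A$, and let $s=\sup\{c(w):wA\text{ is forcible}\}$. By (4), $E_\mu c(\lambda)\le s+\alpha$ for all $\mu\in A$. By Lemma A.6, applied to the words $wA$, every solution $\lambda'$ has $\sup_{\mu\in A}E_\mu c(\lambda')\ge s$. So $\lambda$ is $\alpha$-efficient.

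**Part 3.** Let $\lambda$ be $\alpha$-efficient. Given $A$, let $c(w)$ be $1$ if $wA$ is unforcible and $0$ otherwise. By Part 1 and (4), there are solutions whose worst-case expected cost over $A$ is arbitrarily small. Hence $\lambda$ itself satisfies (4).

We next show that
$$P_\mu[w_nu\text{ is unforcible}]\le\alpha\qquad\text{for all }\mu,\ n\text{ and }u\in\Phi(\mu).\tag{5}$$
Let $p$ be the chance on the left. By Lemma A.1, the same event has chance above $p-\epsilon$ throughout a neighborhood $V$ of $\mu$. By Lemma A.6, there is $\nu\in V$ in which the letters of $u$ are announced in order after time $n$ with chance above $1-\epsilon$. In $\nu$, some record is therefore unforcible with chance above $p-2\epsilon$. By (4), $p-2\epsilon\le\alpha$. This proves (5).

Suppose that $\mathcal Q$ is stratified. By (1), $\mu\notin C(w)$ iff $w\mathcal Q_\mu$ is unforcible. So $P_\mu[\mu\notin C(w_n)]\le\alpha$.

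Suppose that $\mathcal Q$ is finite. Let $\Sigma$ consist of the empty word and all suffixes of minimal unforcible words, and let $N=|\Sigma|$. By Higman's lemma, $N$ is finite. If $\mu\notin C(w)$, then $wu$ is unforcible for some $u\in\Phi(\mu)$. So $wu$ has a minimal unforcible subword $z'z''$, where $z'$ is a subword of $w$ and $z''$ is a subword of $u$. Then $z''\in\Sigma\cap\Phi(\mu)$, and $wz''$ is unforcible. Summing (5) over $\Sigma\cap\Phi(\mu)$ gives $P_\mu[\mu\notin C(w_n)]\le N\alpha$.

In both cases Lemma A.7 completes the proof. ∎

*Proof of Corollary 4.1.* Let $A_0\cdots A_K$ be forcible, with $A_K=A$ and with adjacent letters distinct. Lemma A.6 gives a world in $A$ and increasing sample sizes at which the $A_i$ are announced with chance above $1-\epsilon$. Between consecutive sample sizes in this list, the chance of $A_i$ falls by at least $1-2\epsilon$. So the retractions in chance are at least $K(1-2\epsilon)$. This gives the lower bound.

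For the upper bound, use the tracker from Part 1. Let $J$ be the last inaccurate round, with $J=0$ if there is none. By (2), $E_\mu J\le\sum_j j\alpha2^{-j}=2\alpha$. There is at most one retraction per round, and none at round $1$. So rounds $1,\ldots,J+1$ account for at most $J$ retractions. After round $J+1$ the trail only grows, and (3) holds. So there are at most $K_{\mathcal Q_\mu}$ further retractions. Take $\alpha=\epsilon/2$. ∎

### A.4 Costs and Progress

*Proof of Theorem 4.2.* Let $v_{k+1}(\nu_1,\ldots,\nu_k,\mu)=c(\theta(\nu_1),\ldots,\theta(\nu_k);\mu)$. For $j=k,\ldots,1$, let
$$v_j(\nu_1,\ldots,\nu_j)=\limsup_{\nu\to\nu_j}v_{j+1}(\nu_1,\ldots,\nu_j,\nu).$$
Then $v(c)=\sup v_1$.

(1) Choose $\delta$ so that moving each estimate by less than $\delta$ changes $c$ by less than $\epsilon/2$. Let $t=v(c)-\epsilon/2$, $V_0=W$ and $n_0=0$, and choose $\nu_1$ with $v_1(\nu_1)>t$.

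Suppose that $\nu_j\in V_{j-1}$ and $v_j(\nu_1,\ldots,\nu_j)>t$. Lemma A.2 gives $n_j>n_{j-1}$ and an open $V_j$ with $\nu_j\in V_j\subseteq V_{j-1}$, throughout which $e(\lambda_{n_j},\theta(\nu_j))<\delta$ has chance above $1-\epsilon/k$. By the definition of $v_j$, there is $\nu_{j+1}\in V_j$ with $v_{j+1}(\nu_1,\ldots,\nu_{j+1})>t$. The world $\mu=\nu_{k+1}$ lies in every $V_j$, and so has the required property.

(2) For each tuple $\sigma$ of $j$ worlds, $1\le j\le k$, choose $q(\sigma)>0$ such that
$$v_{j+1}(\sigma,\nu)<v_j(\sigma)+\epsilon/k\tag{6}$$
whenever $\nu$ is at distance less than $2q(\sigma)$ from the last entry of $\sigma$. Let $r(h)$ be the least value of $q(\sigma)$ over the finitely many such tuples whose entries occur in $h$ and whose last entry is that of $h$.

Run the tracker for $(r,\epsilon)$, and suppose that all rounds are accurate. The trail $\nu_1\nu_2\cdots$ only grows, so judgment is never suspended after the first estimate. Any $k$ estimates, taken in order, have the form $\theta(\nu_{i_1}),\ldots,\theta(\nu_{i_k})$ with $i_1\le\cdots\le i_k$. By Lemma A.4(1), inequality (6) applies at each step of the sequence $\nu_{i_1},\ldots,\nu_{i_k},\mu$. Adding the $k$ inequalities bounds the cost by $v_1(\nu_{i_1})+\epsilon\le v(c)+\epsilon$. ∎

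The exactly monotone constructions use the numbers
$$g_l=\prod_{i\ge l}(1-2^{-i}),\qquad l\ge1 .$$
They are positive, they increase to $1$, and $g_{l+1}(1-2^{-l})=g_l$.

*Proof of Theorem 4.3.* Apply Theorem 4.2 to $c(a,b;\mu)=L(\mu,b)-L(\mu,a)$, whose value is $\rho$. Differences of losses lie in $[-1,1]$, so part (1) gives every solution regress at least $\rho-3\epsilon$. For the solution of part (2), with chance at least $1-\epsilon$ the loss never rises by more than $\rho+\epsilon$, since passing from $?$ to an estimate cannot raise it. So its regress is at most $\rho+2\epsilon$. This proves the formula, and shows that nonincreasing risk requires $\rho=0$.

Now suppose that $\rho=0$ and that $L\le1-\kappa$ on $W\times\Theta$, where $\kappa>0$. Let $v_2$ be defined from $c$ as in the preceding proof. For each $l\ge1$, choose positive numbers $p_l(\nu)$ and $q_l(\nu,\nu')$ such that
$$\begin{aligned}
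d(\nu,\nu')<2p_l(\nu)\ &\Longrightarrow\ v_2(\nu,\nu')<\kappa2^{-l-1},\\
d(\mu,\nu')<q_l(\nu,\nu')\ &\Longrightarrow\ c(\theta(\nu),\theta(\nu');\mu)<v_2(\nu,\nu')+\kappa2^{-l-1}.
\end{aligned}$$
Take a scale for which $r(\nu_1\cdots\nu_l)$ is at most $p_l(\nu_l)$ and, if $l\ge2$, at most $q_{l-1}(\nu_{l-1},\nu_l)$. Put $g_0=\kappa g_1$ and $\beta=\kappa g_0$, and run the tracker with $\alpha=\beta/3$.

Let $l_j$ be the length of the trail after round $j$, with $l_0=0$. Let $a_j$ be the tracker's estimate, or a fixed point of $\Theta$ if $l_j=0$. In world $\mu$, define
$$Z_j=g_{l_j}\bigl(1-L(\mu,a_j)\bigr)\in[\beta,1].$$
Count round $0$ as accurate. We claim that $Z_j\ge Z_{j-1}$ if rounds $j-1$ and $j$ are accurate. There is then no erasure, so there are three cases.

- If the trail is unchanged, then $Z_j=Z_{j-1}$.
- If its length goes from $0$ to $1$, then $Z_j\ge g_1\kappa=g_0\ge Z_{j-1}$.
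- If its length goes from $l\ge1$ to $l+1$, then by Lemma A.4(1) the loss rises by less than $\kappa2^{-l}$. Since $1-L\ge\kappa$, the quantity $1-L$ is multiplied by at least $1-2^{-l}$. The passage from $g_l$ to $g_{l+1}$ compensates for that factor.

By (2), the chance that one of the two rounds is inaccurate is at most $3\alpha2^{-j}=\beta2^{-j}$. Therefore
$$E_\mu Z_j\ge E_\mu Z_{j-1}-\beta2^{-j}\ge(1-2^{-j})E_\mu Z_{j-1}.$$
From round $j\ge0$ until the next round, announce $a_j$ if the seed is at most $g_{j+1}g_{l_j}$, and announce $?$ otherwise. One minus the risk is then
$$g_{j+1}E_\mu Z_j\ \ge\ g_jE_\mu Z_{j-1}\qquad(j\ge1).$$
So the risk is nonincreasing. The method is feasible, and $g_{j+1}g_{l_j}\to1$ almost surely. Hence it is an almost sure solution. ∎

*Proof of Theorem 4.4.* Let $A=\mathcal Q_\nu$. Under the zero-one loss, $L(\mu,\mathcal Q_{\nu'})-L(\mu,A)$ is $1$ if $\mu\in A$ and $\nu'\notin A$, and is at most $0$ otherwise. So its upper limit as $\mu\to\nu'$ is $1$ iff $\nu'\in\mathsf{fr}(A)$. It follows that $\rho=1$ if some answer $A$ meets $\mathsf{cl}(\mathsf{fr}(A))$, and $\rho=0$ otherwise. Thus $\rho=0$ iff every answer is locally closed.

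*1 implies 3.* By Theorem 4.3, $\rho<1$, so $\rho=0$.

*3 implies 2.* In a metric space, locally closed sets are countable unions of closed sets. So $\mathcal Q$ is solvable [9, Theorem 4.3]. The upper bound in Theorem 4.3 was obtained with deterministic almost sure solutions.

*2 implies 1* trivially. ∎

*Proof of Theorem 4.5.* *1 implies 2.* Fix $A$, and let $f_n(\mu)=P_\mu[\lambda_n=A]$. These functions are continuous, and $f_n\le f_{n+1}$ on $A$. So the same inequality holds on $\mathsf{cl}(A)$. On $\mathsf{fr}(A)$ we have $f_n\to0$, so every $f_n$ vanishes there.

For a seed $\xi$, let $E_{n,\xi}=\{\omega:\lambda_n(\omega,\xi)=A\}$. This event is almost surely clopen, so $\nu^n(E_{n,\xi})$ is continuous in $\nu$. For almost every $\xi$ it vanishes on a fixed countable dense subset of $\mathsf{fr}(A)$, and therefore on all of $\mathsf{fr}(A)$. Given $\mu\in A$, choose $n$ with $f_n(\mu)>0$. Then $\mu^n(E_{n,\xi})>0$ for a set of seeds of positive measure. So some seed has both properties.

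*2 implies 1.* The sets $\{\mu:\mu^n(E)>0\}$ are open, so countably many of them cover $A$. Hence each answer $A$ has a list of almost surely clopen events $E_{A,1},E_{A,2},\ldots$, all null throughout $\mathsf{fr}(A)$, such that every world in $A$ gives positive chance to one of them.

Enumerate the answers, and use the blocks and the statistics $x_j$ of Section A.2 with $\alpha=1$. At round $j$, call $A$

- *licensed* iff it is among the first $j$ answers and, for some $i\le j$, an initial segment of one of the first $j$ blocks lies in $E_{A,i}$;
- *compatible* iff $\inf_{\nu\in A}d(x_j,\nu)\le2^{-j}$.

The method initially holds no answer. At round $j$, it keeps the answer that it holds if that answer is compatible. Otherwise it holds the first licensed, compatible answer, or none if there is none. Until the next round it announces the held answer if the seed is at most $g_{j+1}$. In all other cases it announces $?$. For a given seed, each output depends on finitely many almost surely clopen events. So the method is feasible.

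Fix $\mu\in A$, and let $p_j$ be the chance that $A$ is held after round $j$. In an accurate round, $A$ is compatible. Block $j$ is independent of the earlier blocks, so (2) gives $p_j\ge(1-2^{-j})p_{j-1}$. Therefore $g_{j+1}p_j\ge g_jp_{j-1}$, and the method is $0$-progressive.

Almost surely, all late rounds are accurate, $A$ is eventually licensed, and no answer with $\mu$ in its frontier is ever licensed. On that event, each false answer that is ever licensed lies at positive distance from $\mu$. So it is incompatible in all late rounds. Hence, from some round on, $A$ is the first licensed, compatible answer. Any false answer held at that point is eventually replaced by $A$, which is then kept forever. Since $g_j\to1$, the method is an almost sure solution.

Finally, if $A$ is closed, the event $E=\Omega$ satisfies condition 2. If the worlds are mutually absolutely continuous, then so are their $n$-fold products, and condition 2 forces $\mathsf{fr}(A)=\varnothing$. ∎

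### A.5 Regression

*Proof of Theorem 4.6.* The worlds have densities bounded by $1$ with respect to the product of Lebesgue measure and counting measure. So Lemma A.1 holds for all methods. The lower bound in Theorem 4.3 uses feasibility only through that lemma.

Uniform continuity of $\ell$ and Markov's inequality show that $L$ is a loss in our sense. Since $\ell$ is bounded away from zero on each set $\{|y-a|\ge\delta\}$, risk tending to zero implies convergence in probability in the $L^1$ metric. So it suffices to prove that $\rho=0$ iff $\ell$ is a Bregman divergence.

*Right to left.* For a Bregman divergence, $\ell(y,b)-\ell(y,a)$ is affine in $y$. Hence, for estimates $a$ and $b$,
$$L(\mu,b)-L(\mu,a)=E_\mu\bigl[\ell(Y,b(X))-\ell(Y,a(X))\bigr].$$
This is continuous in $\mu$, by the proof of Lemma A.1. The innermost upper limit in the definition of $\rho$ is therefore $-L(\nu',\theta(\nu))\le0$.

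*Left to right.* Suppose that $\rho=0$. For $a\in(0,1)$ and a finitely supported law $P$ on $[0,1]$ with mean $t$, put
$$H_a(P)=\int\bigl[\ell(z,t)-\ell(z,a)\bigr]\,dP(z).$$

*Step 1: oscillating worlds.* Let $P$ and $P'$ be finitely supported, with respective means $t$ and $s$, where $t>a>s$. Let $\nu$ have the constant regression function $a$. Let the regression function of $\nu'$ have period $1/m$, taking the value $t$ on an initial fraction $(a-s)/(t-s)$ of each period and the value $s$ on the rest. Then $\nu'\to\nu$ weakly as $m\to\infty$.

To obtain $\mu$, cut each interval on which that function is constant into $m'$ equal pieces. Fill each piece with a step function whose values have distribution $P$ where the old value was $t$, and $P'$ where it was $s$. The average over each piece is unchanged, so $\mu\to\nu'$ weakly as $m'\to\infty$. For all $m$ and $m'$,
$$L(\mu,\theta(\nu'))-L(\mu,\theta(\nu))=\frac{(a-s)H_a(P)+(t-a)H_a(P')}{t-s}.$$
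Since $\rho=0$, this quantity is at most $0$. Equivalently,
$$\frac{H_a(P)}{t-a}\le\frac{H_a(P')}{s-a}.$$
Choose a real number $\gamma(a)$ between the supremum of the left side and the infimum of the right side. Then $H_a(P)\le\gamma(a)(t-a)$ for every finitely supported $P$, whatever its mean $t$. Put $S(z,a)=\ell(z,a)+\gamma(a)(z-a)$. For $a,t\in(0,1)$ we obtain
$$\int S(z,t)\,dP(z)\le\int S(z,a)\,dP(z)\qquad\text{whenever }P\text{ has mean }t.\tag{7}$$

*Step 2: differences of losses are affine.* Fix $y\in(0,1)$. Write $[z]$ for the unit mass at $z$, and let $\sigma=[y]-(1-y)[0]-y[1]$. This signed measure annihilates affine functions. Define
$$D(a)=\int S(z,a)\,d\sigma(z)=\int\ell(z,a)\,d\sigma(z),\qquad T(a)=S(1,a)-S(0,a).$$
Fix $\eta\in(0,1/4)$. For $a\in[2\eta,1-2\eta]$, let $P_a=(1-a)[0]+a[1]+\eta\sigma$. Then $P_a$ and $P_a\pm\eta\sigma$ are probability laws with mean $a$.

Let $b$ lie in the same interval, and put $\psi=S(\cdot,b)-S(\cdot,a)$. By (7), $\int\psi\,d(P_a\pm\eta\sigma)\ge0$ and $\int\psi\,dP_b\le0$. Hence
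$$\eta\,|D(b)-D(a)|\le\int\psi\,dP_a\le\int\psi\,d(P_a-P_b)=(b-a)\bigl(T(a)-T(b)\bigr).$$
Divide $[a,b]$ into $m$ equal parts, and add the corresponding inequalities. The right side telescopes, giving
$$\eta\,|D(b)-D(a)|\le\frac{b-a}{m}\bigl(T(a)-T(b)\bigr).$$
Letting $m\to\infty$ gives $D(a)=D(b)$. Since $\eta$ was arbitrary and $\ell$ is continuous, $\ell(y,a)-(1-y)\ell(0,a)-y\ell(1,a)$ does not depend on $a\in[0,1]$.

Let $\varphi=\ell(\cdot,1/2)$. We have shown that $\ell(\cdot,a)-\varphi$ is affine for every $a$. Since $\ell(a,a)=0$,
$$\ell(y,a)=\varphi(y)-\varphi(a)-u(a)(y-a),$$
where $u(a)=\varphi(1)-\varphi(0)-\ell(1,a)+\ell(0,a)$ is continuous. Since $\ell\ge0$, the number $u(a)$ is a subgradient of $\varphi$ at $a$. So $\varphi$ is convex, and continuity of $u$ gives $\varphi'=u$. Thus $\ell$ is a Bregman divergence. ∎
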